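# Offset Rademacher Bounds without a Ghost Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short, self-contained proofs of the two main theorems of Duan et al. (2023), which bound a shifted empirical process by an offset Rademacher complexity and that complexity by a covering number. The first follows from two conditional averages on the original sample. The second follows from one scalar inequality, with better constants and no boundedness assumption. We also show that the general excess risk bound stated by those authors as an application is false, and we prove a corrected version.

## 1. Introduction

Consider a sample $\mathbb D=\{Z_i\}_{i=1}^n$ of independent copies $Z_i=(X_i,Y_i)$ of a pair $(X,Y)\in\mathcal X\times\mathcal Y$. Given a loss $\ell$ and a class $\mathcal F$ of predictors, an empirical risk minimizer (ERM) is any

$$\hat f_n\in\arg\min_{f\in\mathcal F}\frac1n\sum_{i=1}^n\ell(Y_i,f(X_i)). \tag{1}$$

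Its accuracy is measured by the excess risk $\mathcal E(f):=\mathbb E[\ell(Y,f(X))-\ell(Y,f^*(X))]$ over a Bayes predictor $f^*$.

Bartlett et al. (2005) and Koltchinskii (2006) obtained fast rates for the excess risk by localization under a Bernstein condition. For the square loss, Liang et al. (2015) achieved localization by subtracting a quadratic offset from the Rademacher process. Later, Duan et al. (2023) built a general framework on two main results: a symmetrization inequality (their Theorem 2.1) and a covering bound (their Theorem 2.3). These are the theorems we reprove.

The shortest earlier proofs we know can be assembled from other papers. The first theorem follows from Lemma 5 of Zhivotovskiy & Hanneke (2018). That argument introduces a ghost sample, separates the process into symmetric and antisymmetric parts, exchanges points between the samples, and splits the supremum in two. Alternatively, one can use Lemma 4.2 of Wang & Mao (2023), which rests on the symmetry of a doubled sample. The second theorem follows from the finite-class bound of Liang et al. (2015, Lemma 5), after moving each function to a net and estimating the resulting errors in the linear and quadratic terms.

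Our contributions are the following.

(i) We prove the symmetrization inequality, with its original constants, without a second sample, an exchange of points or a splitting of the supremum. The signs already divide the sample into two parts. We average over one part and then over the signs.

(ii) We prove the covering bound with one exponential moment over the whole class, so no reduction to a finite class is needed. This removes the boundedness assumption and reduces the discretization term from $(1+4B\beta\kappa)\kappa\delta$ to $\kappa\delta$.

(iii) Duan et al. (2023, Theorems 3.3 and 4.2) also assert a fast rate for the ERM with Lipschitz losses and no Bernstein condition. That assertion is false, and we give a counterexample. With a Bernstein condition added, our two arguments do yield the fast rate.

### 1.1. Outlines

Section 2 states the main theorems. Section 3 gives the counterexample, Section 4 gives the corrected excess risk bound, and Section 5 concludes. Proofs are in Appendices A to C. Appendix A alone contains the complete proof of both main theorems.

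### 1.2. Notations

We write $Pu:=\mathbb Eu(Z_1)$, $P_nu:=\frac1n\sum_i u(Z_i)$ and $\mathbb X:=\{X_i\}_{i=1}^n$. A function of $x$ is also regarded as a function of $z=(x,y)$. The signs $\tau_1,\dots,\tau_n$ are uniform on $\{-1,1\}$ and independent of each other and of $\mathbb D$. Expectation over the signs alone is denoted by $\mathbb E_\tau$. As usual, all suprema and covering numbers under an expectation are assumed measurable.

## 2. Main Results

The two theorems of this section are numbered as in Duan et al. (2023).

### 2.1. Offset Rademacher complexity

Let $\mathcal G=\{g_f:f\in\mathcal F\}$ be a family of measurable functions, and let $\beta>0$. Following Liang et al. (2015), set

$$\widehat{\mathcal R}^{\rm off}_n(\mathcal G,\beta):=\mathbb E_\tau\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\big(\tau_ig_f(Z_i)-\beta g_f(Z_i)^2\big),\qquad \mathcal R^{\rm off}_n(\mathcal G,\beta):=\mathbb E\,\widehat{\mathcal R}^{\rm off}_n(\mathcal G,\beta).$$

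Duan et al. (2023) take $g_f(z)=g(x;f)$, assume $|f|\le B$ with $B\geq1$, and impose the following two conditions for some $\kappa>0$, all $z=(x,y)$ and all $f,f'\in\mathcal F$:

$$0\le g_f(z)\le 2\kappa B, \tag{2}$$

$$|g_f(z)-g_{f'}(z)|\le\kappa|f(x)-f'(x)|. \tag{3}$$

Each theorem needs only one of these conditions.

**Theorem 2.1** (Offset symmetrization). *Under (2), for every $\omega>0$,*

$$\mathbb E\sup_{f\in\mathcal F}\big[Pg_f-(\omega+1)P_ng_f\big]\le(\omega+2)\,\mathcal R^{\rm off}_n\Big(\mathcal G,\frac{\omega}{2B\kappa(\omega+2)}\Big).$$

*In particular, the right side bounds $\mathbb E[Pg_{\hat f}]-(\omega+1)\mathbb E[P_ng_{\hat f}]$ for every data-dependent $\hat f\in\mathcal F$.*

To control the right side, we measure the size of $\mathcal F$ on the sample.

**Definition 2.2** (Empirical covering number). The number $N_\infty(\delta,\mathcal F,\mathbb X)$ is the least $N$ for which there are functions $f_1,\dots,f_N$, not necessarily in $\mathcal F$, such that the cells

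$$\mathcal F_j:=\Big\{f\in\mathcal F:\max_{i\le n}|f(X_i)-f_j(X_i)|\le\delta\Big\},\qquad j=1,\dots,N,$$

cover $\mathcal F$. It is infinite if no such $N$ exists.

**Theorem 2.3** (Covering bound). *Under (3), for all $\beta,\delta>0$ and every sample,*

$$\widehat{\mathcal R}^{\rm off}_n(\mathcal G,\beta)\le\frac{\log N_\infty(\delta,\mathcal F,\mathbb X)}{2\beta n}+\kappa\delta.$$

*Remark 2.4.* Taking expectations and using $\mathbb E\log N_\infty\le\log\mathbb EN_\infty$ gives

$$\mathcal R^{\rm off}_n(\mathcal G,\beta)\le\frac{\log\mathbb EN_\infty(\delta,\mathcal F,\mathbb X)}{2\beta n}+\kappa\delta\le\frac{1+\log\mathbb EN_\infty(\delta,\mathcal F,\mathbb X)}{2\beta n}+(1+4B\beta\kappa)\kappa\delta.$$

The last expression is the bound of Duan et al. (2023). Thus both of their main theorems are recovered in full.

*Remark 2.5.* The shifted signs $(\omega+2)\tau_i-\omega$ in Appendix A.1 come from Zhivotovskiy & Hanneke (2018). The closest relative of our averaging step is the identity of Wang & Mao (2023), where the sign records whether a point of the doubled sample is used for training or for testing. Our step can be viewed as that construction with the extra sample integrated out. Conditioning on a random subset of indices is also familiar from decoupling (Vershynin, 2018, Section 6.1).

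The exponential-moment method in Appendix A.2 is the standard one for finite maxima (Massart, 2000), whose offset form is due to Liang et al. (2015). What we add is the observation that the exponentiated summand is globally Lipschitz, so the method applies directly to whole cells.

## 3. Applications in Parametric Models

Let $g_f(x):=\mathbb E[\ell(Y,f(X))-\ell(Y,f^*(X))\mid X=x]$ be the conditional excess risk, so that $Pg_f=\mathcal E(f)$. Under (2), Theorem 2.1 with $\omega=2$ gives

$$\mathbb E\,\mathcal E(\hat f_n)\le4\mathcal R_n^{\rm off}\Big(\mathcal G,\frac1{4B\kappa}\Big)+3\,\mathbb E[P_ng_{\hat f_n}].$$

Theorems 3.3 and 4.2 of Duan et al. (2023) assert more. Assuming (3) and that $f^*$ and all $f\in\mathcal F$ are bounded by $B$, they claim

$$\mathbb E\,\mathcal E(\hat f_n)\le4\mathcal R_n^{\rm off}\Big(\mathcal G,\frac1{4B\kappa}\Big)+3\inf_{f\in\mathcal F}\mathcal E(f). \tag{4}$$

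However, the ERM minimizes the observed loss, and need not minimize $P_ng_f$. A one-parameter model shows that the difference matters.

**Example 3.1** (Well-specified median regression). Fix $n$ and $s\in\{-1,1\}$, and put $\gamma=1/(2\sqrt n)$. Let $X$ be constant and

$$\mathbb P(Y=y)=\frac{1+s\gamma y}{2},\qquad y\in\{-1,1\}.$$

Let $\mathcal F$ consist of the constants $\theta\in[-1,1]$, that is, the linear model with feature $\varphi\equiv1$. We use the least absolute deviation (LAD) loss $|y-\theta|$.

The unique median of $Y$ is $s$, so $f^*=s\in\mathcal F$ and the noise $Y-s$ has median zero. Since $|y-\theta|=1-y\theta$ on $[-1,1]$, we have $g_\theta=\mathcal E(\theta)=\gamma(1-s\theta)$. All hypotheses stated for (4) therefore hold with $B=\kappa=1$, and the infimum in (4) is zero.

**Proposition 3.2** (Failure of the fast rate). *For every $n$ and every estimator $\hat\theta=\hat\theta(\mathbb D)\in[-1,1]$, there is a choice of $s$ in Example 3.1 such that*

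$$\mathbb E\,\mathcal E(\hat\theta)\ge\frac{3}{32\sqrt n},\qquad\text{whereas}\qquad4\mathcal R_n^{\rm off}\big(\mathcal G,\tfrac14\big)\le\frac4n.$$

*Hence (4) fails for every $n\ge1821$.*

*Remark 3.3.* The gap is in Appendices B.1 and C.1 of Duan et al. (2023). There a quantity of the form $\mathbb E\,H(\mathbb D,\hat f_n)$ is bounded by $\sup_f\mathbb E\,H(\mathbb D,f)$, although $\hat f_n$ depends on $\mathbb D$. Their two main theorems are unaffected.

The example also contradicts their Corollary 3.6, the first bound of their Theorem 3.14, and the LAD case of their Lemma 4.8. With $\delta=1/n$, each would give $\mathcal O(n^{-1}\log n)$ with an absolute constant. Their Lemma 4.14 fails for the same reason, since here the hinge loss agrees with the LAD loss on $[-1,1]$ and has the same Bayes predictor.

## 4. Applications in Nonparametric Models

By Proposition 3.2, a fast rate requires a further hypothesis. We use the classical one. Write $h_f(x,y):=\ell(y,f(x))-\ell(y,f^*(x))$ for the excess loss, so that $Ph_f=\mathcal E(f)$.

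**Assumption 4.1.** The function $f^*$ and all $f\in\mathcal F$ take values in $[-B,B]$, and each $\ell(y,\cdot)$ is $\kappa$-Lipschitz on that interval. For some $V\ge\kappa B$, the Bernstein condition $Ph_f^2\le V\,Ph_f$ holds for all $f\in\mathcal F$.

**Theorem 4.2** (Corrected excess risk bound). *Under Assumption 4.1, for every $\delta>0$, the ERM (1) satisfies*

$$\mathbb E\,\mathcal E(\hat f_n)\le\frac{18V}{n}\,\mathbb E\log N_\infty(\delta,\mathcal F,\mathbb X)+8\kappa\delta+2\inf_{f\in\mathcal F}\mathcal E(f).$$

*Remark 4.3.* Bounds of this type are well known (Bartlett et al., 2005; Koltchinskii, 2006). We include this one because it is a valid replacement for (4) that follows directly from Appendix A. The loss may be nonsmooth and unbounded, and $f^*$ need not belong to $\mathcal F$.

## 5. Conclusion and Further Work

The two main theorems of Duan et al. (2023) reduce to two conditional averages and an elementary property of $a\mapsto e^{a-a^2/2}$. They do not imply fast ERM rates for all Lipschitz losses, but the same arguments give such rates under a Bernstein condition. It would be useful to have an equally direct argument at several scales, for classes too large to be handled well by a single cover.

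## A. Proofs in Section 2

### A.1. Proof of Theorem 2.1

*Proof.* Let $I=\{i:\tau_i=1\}$. For any uniformly bounded families $(u_f)$ and $(v_f)$, two applications of $\mathbb E\sup\ge\sup\mathbb E$ give

$$
\begin{aligned}
\mathbb E\sup_f\frac2n\Big[\sum_{i\in I}u_f(Z_i)-\sum_{i\notin I}v_f(Z_i)\Big]
&\ge\mathbb E\sup_f\frac2n\Big[\sum_{i\in I}Pu_f-\sum_{i\notin I}v_f(Z_i)\Big]\\
&\ge\mathbb E\sup_f\big[Pu_f-P_nv_f\big].
\end{aligned}\tag{A.1}
$$

The first averages over $(Z_i)_{i\in I}$, with $I$ and the other observations fixed. The second averages over $I$, with the sample fixed, and uses $\mathbb P(i\in I)=1/2$.

By (2), for $g=g_f(Z_i)$,

$$(\omega+2)\tau_ig-\frac{\omega}{2B\kappa}g^2\ \ge\ \big((\omega+2)\tau_i-\omega\big)g=\begin{cases}2g,&i\in I,\\-2(\omega+1)g,&i\notin I.\end{cases}$$

So the right side of the theorem is at least the left side of (A.1) with $u_f=g_f$ and $v_f=(\omega+1)g_f$. ∎

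### A.2. Proof of Theorem 2.3

*Proof.* Let $\psi(a)=e^{a-a^2/2}$. This function is $1$-Lipschitz, since $\psi'(a)^2=te^{1-t}\le1$ with $t=(1-a)^2$. Also $\psi(b)+\psi(-b)=2e^{-b^2/2}\cosh b\le2$. Hence

$$\psi(a)+\psi(-b)\le2+|a-b|\qquad\text{for all }a,b\in\mathbb R. \tag{A.2}$$

Fix the sample. We may assume that $N=N_\infty(\delta,\mathcal F,\mathbb X)$ is finite, with cells $\mathcal F_1,\dots,\mathcal F_N$. By (3), the quantity $a_i(f):=2\beta g_f(Z_i)$ varies by at most $4\beta\kappa\delta$ on each cell. Therefore

$$
\begin{aligned}
\exp\big(2\beta n\,\widehat{\mathcal R}_n^{\rm off}(\mathcal G,\beta)\big)
&\le\mathbb E_\tau\sup_{f\in\mathcal F}\prod_{i=1}^n\psi\big(\tau_ia_i(f)\big)\\
&\le\sum_{j=1}^N\prod_{i=1}^n\ \sup_{f,f'\in\mathcal F_j}\frac{\psi(a_i(f))+\psi(-a_i(f'))}2\\
&\le N(1+2\beta\kappa\delta)^n.
\end{aligned}
$$

The first line is Jensen's inequality. The second sums over the cells, maximizes each positive factor separately, and averages over the independent signs. The third is (A.2). Now take logarithms and use $\log(1+x)\le x$. ∎

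## B. Proofs in Section 3

### B.1. Proof of Proposition 3.2

*Proof.* We use the standard two-point method (Tsybakov, 2009, Chapter 2). Let $Q_s$ be the law of $(Y_1,\dots,Y_n)$, and let $Q_0$ be uniform on $\{-1,1\}^n$. Choose $s$ so that $A=\{s\hat\theta\le0\}$ has $Q_0(A)\ge1/2$. By the Cauchy–Schwarz inequality,

$$\frac14\le Q_0(A)^2\le Q_s(A)\sum_{y\in\{-1,1\}^n}\frac{Q_0(y)^2}{Q_s(y)}=Q_s(A)(1-\gamma^2)^{-n}.$$

Thus $Q_s(A)\ge(1-n\gamma^2)/4=3/16$. On $A$ we have $\mathcal E(\hat\theta)\ge\gamma$, so $\mathbb E\,\mathcal E(\hat\theta)\ge3/(32\sqrt n)$.

For the upper bound, note that each $g_\theta$ is constant. With $\bar\tau=\frac1n\sum_i\tau_i$,

$$\mathcal R_n^{\rm off}\big(\mathcal G,\tfrac14\big)\le\mathbb E\sup_{u\in\mathbb R}\big(\bar\tau u-u^2/4\big)=\mathbb E\bar\tau^2=\frac1n.$$

Finally, $3/(32\sqrt n)>4/n$ exactly when $n>(128/3)^2$, that is, when $n\ge1821$. ∎

## C. Proofs in Section 4

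### C.1. Proof of Theorem 4.2

*Proof.* We have $|h_f|\le2\kappa B\le2V$. Define

$$u_f=h_f-\frac{h_f^2}{2V},\qquad v_f=h_f,\qquad k_f=h_f-\frac{h_f^2}{4V}.$$

The Bernstein condition gives $Pu_f\ge\frac12\mathcal E(f)$, and the bound on $h_f$ gives $|k_f|\le\frac32|h_f|$. The map $t\mapsto t-t^2/(4V)$ is $2$-Lipschitz on $[-2V,2V]$. Hence $\mathcal K=\{k_f:f\in\mathcal F\}$ satisfies (3) with constant $2\kappa$.

At the point $Z_i$,

$$2u_f\mathbf 1_{\{\tau_i=1\}}-2v_f\mathbf 1_{\{\tau_i=-1\}}=2\tau_ik_f-\frac{h_f^2}{2V}\le2\Big(\tau_ik_f-\frac{k_f^2}{9V}\Big).$$

Applying (A.1) and then Theorem 2.3, we obtain

$$\mathbb E\sup_f\Big[\tfrac12\mathcal E(f)-P_nh_f\Big]\le2\mathcal R_n^{\rm off}\Big(\mathcal K,\frac1{9V}\Big)\le\frac{9V}n\,\mathbb E\log N_\infty(\delta,\mathcal F,\mathbb X)+4\kappa\delta.$$

The ERM minimizes $P_nh_f$, so $\mathbb E[P_nh_{\hat f_n}]\le\inf_f\mathbb E[P_nh_f]=\inf_f\mathcal E(f)$. Bounding the supremum below by its value at $\hat f_n$ and multiplying by $2$ proves the theorem. ∎
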